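\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Sharp maximal inequalities for the asymmetric risk-sensitive
criterion and their application to a priori estimates}
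\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}. The asymmetric risk-sensitive criterion $\cE_M$ of Hu, Ji,
Xu and Xue is the initial value of a Brownian backward stochastic differential
equation (BSDE) with generator $\frac12 z\tp Mz$. Their a priori estimate for
this equation is a Doob inequality written with ordinary exponential moments.
We determine when these moments can be replaced by asymmetric criteria. For
constant positive definite matrices $R,P,S$, an inequality
$\cE_S[\sup_t\cE_R[\xi|\cF_t]]\le\cE_P[\xi]+C$ holds for all bounded $\xi$ if
and only if $R\le P$, $S\le P$ and $\ker(P-S)\subset\ker(P-pI)$ for some
$p>\lmax(R)$. In particular, it fails whenever $S=P$ is not a multiple of the
identity. When it fails, the best constant over $|\xi|\le N$ has order $N$,
$\log N$ or $\log\log N$. We identify the regime of every triple and compute
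the leading coefficient in the last two. Each failure is also witnessed by a
single nonnegative, unbounded payoff.

\textbf{Key words}. asymmetric risk-sensitive criterion; quadratic BSDE;
Doob's maximal inequality; nonlinear expectation; a priori estimate

\textbf{AMS subject classifications.} 60H10, 60G44, 93E20

\section{Introduction}

The classical risk-sensitive criterion with parameter $\theta>0$ is
$\cE_\theta[\xi]=\theta^{-1}\log\mathbb E[e^{\theta\xi}]$. Its conditional
version is a multiple of the logarithm of a martingale. Doob's inequality
therefore gives, for $0<r<p$,
\begin{equation}\label{doob}
\cE_p\Big[\sup_{t\le T}\cE_r[\xi|\cF_t]\Big]\le\cE_p[\xi]
+\frac1r\log\frac{p}{p-r}.
\end{equation}
Thus the worst interim evaluation of a payoff has the same exponential
integrability as the payoff itself.

Hu, Ji, Xu and Xue \cite{HJXX} allow a different sensitivity to each component
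of a $d$-dimensional Brownian motion $W$. For a positive definite matrix $M$,
their criterion is $\cE_M[\xi]=Y(0)$, where
\begin{equation}\label{bsde}
dY(t)=-\tfrac12Z\tp(t)MZ(t)\,dt+Z\tp(t)\,dW(t),\qquad Y(T)=\xi .
\end{equation}
Their matrix $\Gamma$ is $M/2$, and $M=\theta I$ gives $\cE_\theta$. We write
$\cE_M[\xi|\cF_t]=Y(t)$. The domain of the criterion and its mean-variance
expansion in \cite{HJXX} are built on an a priori estimate
\cite[Lemma 2.2]{HJXX}. For $d=2$ and diagonal $M\le2I$, its first part reads
\begin{equation}\label{source}
\mathbb E\big[e^{16\sup_{t\le T}|Y(t)|}\big]\le C\,\mathbb E\big[e^{16|\xi|}\big].
\end{equation}
Both sides of (\ref{source}) treat all risk sources alike. The estimate asks as
much integrability from a source to which the decision maker is nearly
indifferent as from the one she fears most. An estimate adapted to the model
would measure both sides by asymmetric criteria. We therefore ask for which
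positive definite $R,P,S$ there is a constant $C$ such that
\begin{equation}\label{max}
\cE_S\Big[\sup_{t\le T}\cE_R[\xi|\cF_t]\Big]\le\cE_P[\xi]+C
\qquad\text{for all bounded }\xi .
\end{equation}

Let us review the closest earlier work. Estimates like (\ref{source}) are due
to Briand and Hu \cite{BH}; see also Delbaen, Hu and Richou \cite{DHR} and
Barrieu and El Karoui \cite{BEK}. They dominate the generator by a multiple of
$|z|^2$ and then use the scalar theory. For (\ref{max}), that argument needs a
scalar matrix between $S$ and $P$. Ma and Yao \cite{MY} prove optional sampling
and upcrossing results for quadratic $g$-expectations. Song \cite{Song} proves
a maximal inequality under $G$-expectation with a larger exponent on the
right-hand side. One may also view $f\mapsto\exp\cE_P[\log f]$ as a Lebesgue
norm with a matrix exponent. For mixed norms with finitely many exponents in
$(1,\infty)$ on a product space, Doob's inequality remains true (Szarvas and
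Weisz \cite{SW}). On the other hand, Qiu \cite{Qiu} showed that repeated
alternation of two exponents makes the UMD constants of iterated $L^p(L^q)$
spaces diverge. We know of no earlier necessary and sufficient condition for
(\ref{max}) with matrix parameters.

This paper makes three contributions. First, we prove that (\ref{max}) holds if
and only if
\begin{equation}\label{cond}
R\le P,\quad S\le P,\quad
\ker(P-S)\subset\ker(P-pI)\ \text{ for some number }p>\lmax(R).
\end{equation}
Given $R\le P$, any strict loss $S<P$ suffices. The directions in which nothing
is lost must all lie in one eigenspace of $P$. Its eigenvalue must exceed the
sensitivity of $R$ in \emph{every} direction. In particular, the direct
analogue of (\ref{doob}), with $S=P$, is false for every nonscalar $P$.

Second, we measure the failure. Let $\Delta_N$ be the best constant in
(\ref{max}) over $|\xi|\le N$. For $S=P>R$ we show that
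\begin{equation}\label{intro-rate}
\Delta_N=\Big(\frac1{\lmin(P)}-\frac1{\lmax(P)}\Big)\log N+O(1).
\end{equation}
For a general positive definite triple, $\Delta_N$ is bounded or has order
$\log\log N$, $\log N$ or $N$. Theorem \ref{main} decides which, and gives the
leading coefficient in the two intermediate regimes. The coefficient of
$\log N$ involves a Schur complement of $P-R$. The examples alternate a
classical double-or-nothing bet with a move in another direction, so they share
the idea of alternation with \cite{Qiu}. The upper bounds follow Burkholder's
method of special functions \cite{Burk}, with a switch between two functions at
stopping times.

Finally, we apply this to (\ref{source}). Its asymmetric version holds exactly
under (\ref{cond}). If (\ref{cond}) fails, there is one payoff $\xi\ge0$ for
which $\cE_P[\xi]$ is finite and the left-hand side of (\ref{max}) is infinite.

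Section 2 contains preliminaries. Section 3 formulates the problem, constructs
the examples and proves the matching upper bounds. Section 4 gives the
application.

\section{Asymmetric risk-sensitive criteria}

Let $(\cF_t)_{t\le T}$ be the augmented filtration of $W$ on
$(\Omega,\cF,\mathbb P)$. Payoffs are real and $\cF_T$-measurable. The matrices
$M,R,P,S$ are constant, symmetric and positive definite, and they need not
commute. Inequalities between matrices refer to quadratic forms.

For bounded $\xi$, equation (\ref{bsde}) has a unique solution with $Y$
bounded. This solution is nondecreasing in $\xi$ and in $M$, and it is stable
under uniformly bounded monotone limits of $\xi$ \cite{Kob}. Moreover,
$\int Z\tp dW$ is a BMO martingale, so Girsanov's theorem applies to the drift
$MZ$ \cite{Kaz}. We have $\cE_M[\xi|\cF_t]\ge\mathbb E[\xi|\cF_t]$, and
uniqueness gives
\begin{equation}\label{scale}
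\cE_M[\xi+c]=\cE_M[\xi]+c,\qquad
\cE_M[\lambda\xi]=\lambda\,\cE_{\lambda M}[\xi]\quad(\lambda>0).
\end{equation}
If $e$ is a unit vector and $\xi$ depends only on $e\tp W$, then $Z$ is
parallel to $e$ and
\begin{equation}\label{onedir}
\cE_M[\xi]=m^{-1}\log\mathbb E[\exp(m\xi)],\qquad m=e\tp Me .
\end{equation}

\begin{definition}
A bounded adapted c\`adl\`ag process $U$ is an $M$-supersolution if
$dU=\mu\,dt+\zeta\tp dW-dA$, where $A$ is nondecreasing and
$\mathcal D_MU:=\mu+\frac12\zeta\tp M\zeta\le0$.
\end{definition}

The next two lemmas are standard completions of squares. They supply all our
upper and lower estimates, respectively.

\begin{lemma}\label{super}
If $U$ is an $M$-supersolution, then $\cE_M[U(T)]\le U(0)$.
\end{lemma}

\begin{proof}
Let $(Y,Z)$ solve (\ref{bsde}) with $\xi=U(T)$. Under the measure that gives
$W$ the drift $MZ$, the finite variation part of $Y-U$ increases by at least
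$\frac12(Z-\zeta)\tp M(Z-\zeta)dt+dA$. So $Y-U$ is a bounded local
submartingale that vanishes at $T$. Hence $Y(0)\le U(0)$.
\end{proof}

\begin{lemma}\label{test}
Let $\zeta$ be bounded and predictable, and let
$dX=\zeta\tp dW-\frac12\zeta\tp M\zeta\,dt$ with $X(0)=0$. Let $\mathbb Q$ be
the measure that gives $W$ the drift $M\zeta$. For bounded $\xi$ and
$m\in\mathbb R$,
\[
\cE_M[\xi]\ge m+\frac1{\lmin(M)}\log\mathbb Q\big(\xi-X(T)\ge m\big).
\]
\end{lemma}

\begin{proof}
Let $(Y,Z)$ solve (\ref{bsde}). With $W^{\mathbb Q}=W-\int M\zeta\,dt$,
\[
d(Y-X)=-\tfrac12(Z-\zeta)\tp M(Z-\zeta)\,dt+(Z-\zeta)\tp dW^{\mathbb Q}.
\]
Thus $\exp(\lmin(M)(Y-X))$ is a positive local $\mathbb Q$-supermartingale, and
hence a supermartingale. Apply Markov's inequality.
\end{proof}

\section{Asymmetric risk-sensitive maximal inequalities}

\subsection{Problem formulation}

Fix $R,P,S$. For bounded $\xi$, put $Y(t)=\cE_R[\xi|\cF_t]$ and
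$Y^*(t)=\max_{s\le t}Y(s)$. We study the nondecreasing function
\[
\Delta_N=\sup_{|\xi|\le N}\big\{\cE_S[Y^*(T)]-\cE_P[\xi]\big\}\in[0,2N].
\]
By Brownian scaling, $\Delta_N$ does not depend on $T$. Unless stated
otherwise, $c$ and $C$ are positive constants that depend only on $R,P,S$ and
may vary between occurrences. Set
\[
K=\ker(P-S),\qquad K_0=K\cap\ker(P-R).
\]
The substantial case is the following one.

\begin{assumption}\label{ass}
$R\le P$, $S\le P$ and $K\ne\{0\}$.
\end{assumption}

Under this assumption define
\begin{gather}
p=\min_{e\in K,\,|e|=1}e\tp Pe,\qquad
p_0=\min_{e\in K_0,\,|e|=1}e\tp Pe\quad(p_0=\infty\text{ if }K_0=\{0\}),\notag\\
q_*=\max_{|u|=1,\ z\in K}\big\{u\tp Pu-(u+z)\tp(P-R)(u+z)\big\},\label{qstar}\\
\alpha=\max\Big\{\frac1p-\frac1{q_*},\ \frac1{p_0}\Big\}.\label{alpha}
\end{gather}
The minimum of $(u+z)\tp(P-R)(u+z)$ over $z\in K$ is attained and is a
quadratic form in $u$, the Schur complement of $P-R$ relative to $K$. So the
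maximum in (\ref{qstar}) is attained. Taking $z=-u\in K$ shows that $q_*\ge p$.

For $w,z\in\mathbb R^d$ we always write $u=w-z$, and we put
\begin{equation}\label{Bq}
\begin{aligned}
B_q(w,z)&=w\tp(P-R)w+u\tp(qI-P)u\\
&=w\tp(qI-R)w-2w\tp(qI-P)z+z\tp(qI-P)z .
\end{aligned}
\end{equation}
By homogeneity, $q\ge q_*$ if and only if $B_q\ge0$ on $\mathbb R^d\times K$.

\begin{lemma}\label{zero}
Let Assumption \ref{ass} hold. Then $\alpha=0$ if and only if $K_0=\{0\}$,
$K\subset\ker(P-pI)$ and $R\le pI$.
\end{lemma}

\begin{proof}
We have $\alpha=0$ exactly when $K_0=\{0\}$ and $B_p\ge0$ on
$\mathbb R^d\times K$. Suppose $B_p\ge0$ there, and let $z\in K$. The
definition of $p$ gives $B_p(0,z)\le0$, so $w=0$ minimizes $B_p(\cdot,z)$. The
term linear in $w$ must vanish, that is, $Pz=pz$. Also, $B_p(w,0)\ge0$ gives
$R\le pI$. The converse follows from the second line of (\ref{Bq}).
\end{proof}

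\subsection{Lower bounds}

We build $Y$ together with a process $V\ge Y$ that certifies $\cE_P[\xi]\le0$.
There are about $n$ opportunities for both processes to collapse. A collapse
lowers the payoff but leaves the running maximum intact, and together these
opportunities gain $p^{-1}\log n$. To keep $Y$ below $V$ for so long, we need a
gap $V-Y$ of about $q_*^{-1}\log n$.

\begin{proposition}\label{lower}
Let Assumption \ref{ass} hold. For all large $N$,
\begin{enumerate}
\item[(a)] $\Delta_N\ge\alpha\log N-C$;
\item[(b)] if $\alpha=0$ and $\lmax(R)=p$, then
$\Delta_N\ge p^{-1}\log\log N-C$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the payoff.} Fix a unit vector $e\in K$, and put
\[
\bar p=e\tp Pe=e\tp Se,\qquad\bar r=e\tp Re,\qquad
\beta=\Big(\frac1{\bar r}-\frac1{\bar p}\Big)\log2\ge0 .
\]
Let $(u,z)$ attain (\ref{qstar}), and let $w=u+z$. For a large integer $n$,
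take $T=10n(\frac12+2\beta/q_*)$ and $N=C_*n$, with $C_*$ chosen in Step 3. Set
$\ell=\beta+q_*^{-1}\log(10n)$ if $\beta>0$, and $\ell=1$ if $\beta=0$.

Start from $V(0)=0$ and $Y(0)=-\ell$, and write $b=Y-V$. The following two
stages alternate, beginning with a bet.

The $j$th \emph{bet} starts at a time $t_j$ with $b(t_j)=-\ell$. It lasts until
$\pi(t)=\frac12+e\tp(W(t)-W(t_j))$ hits $1$ (a win) or $0$ (a loss). During the
bet,
\[
Y(t)=Y(t_j)+\bar r^{-1}\log(2\pi(t)),\qquad
V(t)=V(t_j)+\bar p^{-1}\log(2\pi(t)).
\]
Thus $b\le-\ell+\beta<0$ throughout. A loss ends the construction.

After a win, $b=-\ell+\beta$. The $j$th \emph{return} then runs
\[
dY=w\tp dW-\tfrac12w\tp Rw\,dt,\qquad dV=z\tp dW-\tfrac12z\tp Pz\,dt
\]
until $b=-\ell$. If $\beta=0$, the return has length zero.

In both stages, $Y$ and $V$ follow the dynamics in (\ref{bsde}) with $M=R$ and
$M=P$, respectively. Let
\[
\tau=T\wedge\inf\{t:\ b(t)=0\ \text{or}\ |Y(t)|\vee|V(t)|=N\},\qquad
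\xi=Y(\tau).
\]
Both processes tend to $-\infty$ at a loss, so $\tau$ comes before it. The
stopped processes and their integrands are bounded. Hence
\begin{equation}\label{cert}
|\xi|\le N,\qquad\cE_R[\xi|\cF_t]=Y(t\wedge\tau),\qquad
\cE_P[\xi]\le\cE_P[V(\tau)]=0 .
\end{equation}
It remains to bound $\cE_S[Y^*(\tau)]$ from below.

\emph{Step 2: a test process.} Let $h_j\in(0,\frac12]$ be a function of the
$(j-1)$th return, bounded below by a positive number depending on $n$. Define
$X$ with $X(0)=0$, without stopping at $\tau$. During returns, put $dX=dV$.
During the $j$th bet, put
\[
X(t)=X(t_j)+\bar p^{-1}\log\big(2g_j(\pi(t))\big),\qquad
g_j(y)=(1-h_j)y+h_j(1-y).
\]
After a loss, $X$ stays constant. Since $e,z\in K$, the process $X$ has the
form required in Lemma \ref{test} with $M=S$. Its integrand is $z$ during
returns and $(g_j'/g_j)(\pi)\,e/\bar p$ during bets, so it is bounded. Let
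$\mathbb Q$ be the measure of that lemma.

Under $\mathbb Q$, the process $\pi$ has drift $(g_j'/g_j)(\pi)$. Its law is
therefore that of stopped Brownian motion, weighted by the terminal value of
$2g_j(\pi)\le2$. So the bet is lost with conditional probability $h_j$, and its
mean length is at most $\frac12$. The probability that $\pi$ falls below
$n^{-2}$ and the bet is still won is at most $2n^{-2}$.

During a return, $W$ has drift $Sz=Pz$. Hence $b$ is a Brownian motion with
unit variance and drift
\[
u\tp Pz-\tfrac12w\tp Rw+\tfrac12z\tp Pz
=\tfrac12\big(w\tp(P-R)w-u\tp Pu\big)=-\tfrac12q_* .
\]
The mean length of a return is $2\beta/q_*$. If $\beta>0$, optional stopping
for $\exp(q_*b)$ gives
\begin{equation}\label{tail}
\mathbb Q\Big(\max_{\text{one return}}\exp(q_*(b+\ell))\ge y\Big)
=\frac{\exp(q_*\beta)-1}{y-1}\le\frac{\exp(q_*\beta)}y,
\qquad y\ge\exp(q_*\beta).
\end{equation}
Until the first loss or time $T$, the stages therefore have the law of the
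following infinite scheme, in which we compute probabilities. The returns are
independent and identically distributed. Given all returns, the bets are
independent, with the laws just described.

\emph{Step 3: an event of positive probability.} Assume that
\begin{equation}\label{haz}
\mathbb Q(h_1+\dots+h_n\ge1)\to1\qquad(n\to\infty).
\end{equation}
Let $J$ be the index of the first lost bet. Let $\mathcal G$ be the event that
$J\le n$, this bet ends by time $T$, and $t_J<\tau$. There are four ways for
$\mathcal G$ to fail.
\begin{itemize}
\item The first $n$ bets are all won. By (\ref{haz}), this has probability at
most $\exp(-1)+o(1)$.
\item The first $n$ bets and returns last longer than $T$. By Markov's
inequality, this has probability at most $1/10$.
\item One of the first $n$ returns reaches $b=0$. By (\ref{tail}), this has
probability at most $1/10$.
\item We have $J\le n$, and $|Y|\vee|V|$ reaches $N$ by time $t_J\wedge T$.
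\end{itemize}
For the last case, each completed win changes $Y$ and $V$ by $O(1)$. Outside an
event of probability $2/n$, a winning bet in progress changes them by
$O(\log n)$. The returns contribute It\^o processes with bounded coefficients
over a time $O(n)$. So the last case has probability $o(1)$ if $C_*$ is large.
Hence $\mathbb Q(\mathcal G)\ge1/3$ for large $n$.

A win increases $X$ by less than it increases $V$, so $X(t_J)\le V(t_J)$. On
$\mathcal G$ we obtain
\begin{equation}\label{gain}
Y^*(\tau)-X(T)\ge Y^*(t_J)-V(t_J)-\bar p^{-1}\log(2h_J).
\end{equation}
If the right-hand side is at least a constant $m$, then Lemma \ref{test} and
(\ref{cert}) give $\Delta_{C_*n}\ge m-C$.

\emph{Step 4: the choice of parameters.} For (a), take $h_j=1/n$. Then we may
take $m=\bar p^{-1}\log(n/2)-\ell$. If $e$ attains $p$, this is at least
$(1/p-1/q_*)\log n-C$. If $K_0\ne\{0\}$ and $e\in K_0$ attains $p_0$, then
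$\beta=0$ and $m\ge p_0^{-1}\log n-C$.

For (b), let $e$ attain $p$. Here $q_*=p$, and $\beta>0$ because $K_0=\{0\}$.
The maximum in (\ref{qstar}) is attained with $z=0$ and $u$ a top eigenvector
of $R$. With this choice, $V$ is constant during returns. Put
\[
H_0=1,\qquad H_j=\sqrt n\wedge\max_{j\text{th return}}\exp(p(b+\ell)),\qquad
\mu=\mathbb E_{\mathbb Q}[H_1],\qquad h_j=\frac{2H_{j-1}}{n\mu}.
\]
By (\ref{tail}), $\mu\ge c\log n$. Also $\mathrm{Var}(H_1)\le\sqrt n\,\mu$, so
Chebyshev's inequality gives (\ref{haz}). For large $n$ we have
$2/(n\mu)\le h_j\le\frac12$. Since
$Y^*(t_J)-V(t_J)\ge-\ell+p^{-1}\log H_{J-1}$, we may take
\[
m=p^{-1}\log(n\mu/4)-\ell\ge p^{-1}\log\log n-C .
\]
In both cases, monotonicity of $\Delta_N$ extends the bound to all large $N$.
\end{proof}

\subsection{Upper bounds}

Assumption \ref{ass} is in force throughout this subsection. For
$\eps\in(0,\frac12]$, put
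\begin{gather*}
L=\log(1/\eps),\qquad S_\eps=(1-\eps)S,\qquad D_\eps=P-S_\eps,\\
\Delta(\eps)=\sup_{\xi\text{ bounded}}
\big\{\cE_{S_\eps}[Y^*(T)]-\cE_P[\xi]\big\}.
\end{gather*}
If $|\chi|\le N$, then (\ref{scale}) gives
$\cE_S[\chi]\le\cE_S[(1-\eps)\chi]+\eps N\le\cE_{S_\eps}[\chi]+2\eps N$. Hence
\begin{equation}\label{link}
\Delta_N\le\Delta(1/N)+2,\qquad N\ge2 .
\end{equation}
We decompose vectors as $z=z'+z''$, with $z'\in K$ and $z''\perp K$. Then
\begin{equation}\label{slack}
z\tp D_\eps z\ge c\,(|z''|^2+\eps|z|^2).
\end{equation}
The first lemma constructs a smoothed positive part.

\begin{lemma}\label{phi}
There is a function $\phi\in C^1(\mathbb R)$, piecewise $C^2$ and equal to zero
on $(-\infty,0]$, such that $0\le\phi'<1$ and
\[
\phi''I\le(1-\phi')\big(\tfrac12D_\eps+\phi'S_\eps\big),\qquad
t-\frac Lp-C\le\phi(t)\le\frac\eps p\,e^{pt}.
\]
\end{lemma}

\begin{proof}
For $\omega\in[0,1]$, put $y=\omega+\eps/4$ and
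\[
A_\omega=\tfrac12D_\eps+\omega S_\eps
=\tfrac12(P-S)+\big(\eps/2+(1-\eps)\omega\big)S .
\]
We always have $A_\omega\ge yS/2$. If $y\le1/4$, the coefficient of $S$ is at
least $y$. Since $z\tp Sz\ge p|z|^2-C|z||z''|$, in that case
\[
z\tp A_\omega z\ge c|z''|^2+y\big(p|z|^2-C|z||z''|\big)\ge(py-Cy^2)|z|^2 .
\]
Use this bound for small $y$, and the previous one otherwise. We get
$A_\omega\ge\frac{py}{1+C_1y}I$, with $C_1$ independent of $\omega$ and $\eps$.

Let $\omega(t)=0$ for $t\le0$. For $t\ge0$, let $\omega$ solve
$\omega'=(1-\omega)py/(1+C_1y)$. Then $\omega$ increases to $1$, and
$\phi(t)=\int_{-\infty}^t\omega$ satisfies the matrix inequality. From
$y'\le py$ we get $\omega(t)\le\eps e^{pt}$, which gives the upper bound on
$\phi$. Finally,
\[
t-\phi(t)\le\int_0^\infty(1-\omega(s))\,ds
=\int_0^1\frac{1+C_1y}{py}\,d\omega
=\frac{\log(1+4/\eps)+C_1}p .\qedhere
\]
\end{proof}

For bounded $\xi$, let $V(t)=\cE_P[\xi|\cF_t]$. Let $w$ and $z$ be the
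martingale integrands of $Y$ and $V$, and put
\[
b=Y-V\le0,\qquad x=Y^*-Y\ge0 .
\]
For a smooth function $F(b,x)$, It\^o's formula reads
\begin{equation}\label{ito}
dF=\cL F\,dt+(F_bu-F_xw)\tp(dW-Pz\,dt)+F_x\,dY^*,
\end{equation}
where
\begin{align*}
\cL F={}&\tfrac12F_b\big(w\tp(P-R)w-u\tp Pu\big)
+F_x\big(\tfrac12w\tp Rw-w\tp Pz\big)\\
&+\tfrac12F_{bb}|u|^2-F_{bx}\,u\tp w+\tfrac12F_{xx}|w|^2 .
\end{align*}
The next lemma reduces the upper bounds to pointwise inequalities for $\cL$.

\begin{lemma}\label{switch}
Let $q\ge p$, $\nu\in(0,\infty]$ and $\eta\in(0,1]$. Put $b_0=-L/q$ and
\[
\bar x(b)=\begin{cases}1,&\nu=\infty,\\ q(b-b_0)/\nu,&\nu<\infty,\end{cases}
\qquad\mathcal O=\{(b,x):b\le0,\ 0\le x\le\bar x(b)\}.
\]
Suppose that smooth functions $\Lambda(b)$ and $G(b,x)$ satisfy, for all
$w,z\in\mathbb R^d$,
\begin{enumerate}
\item[(H1)] $1\le\Lambda\le3$ and $\cL\Lambda\le C_0(|z''|^2+\eps|z|^2)$ for
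$b\le0$;
\item[(H2)] $0\le G\le1$ and $\cL(\Lambda+G)\le C_0(|z''|^2+\eps|z|^2)$ on
$\mathcal O$;
\item[(H3)] $G(b,0)=G_x(b,0)=0$ for all $b$, and
$G(b,\bar x(b))\ge\eta e^{qb}$ for $b_0+1\le b\le0$.
\end{enumerate}
Then, with $\kappa=\max\{1/p-1/q,\,1/\nu\}$,
\[
\Delta(\eps)\le\kappa L+p^{-1}\log(1/\eta)+C .
\]
Here $C$ depends only on $R,P,S,C_0$ and $q/\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: two perturbations of $V$.} For a constant $\theta\ge2$, put
\[
V_0=V+\theta^{-1}\log\Lambda(b),\qquad
V_1=V+\theta^{-1}\log\big(\Lambda(b)+G(b,x)\big).
\]
We use $V_1$ only while $(b,x)\in\mathcal O$. Both processes lie in $[V,V+1]$.
Neither has a $dY^*$ term, because $Y^*$ increases only when $x=0$.

Let $F=\Lambda$ for $i=0$ and $F=\Lambda+G$ for $i=1$. Put
$\zeta=(F_bu-F_xw)/(\theta F)$ and $\tilde P=P-\frac12D_\eps\ge S_\eps$. The
integrand of $V_i$ is $z+\zeta$, and (\ref{ito}) gives
\begin{align*}
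\mathcal D_{\tilde P}V_i
&=\frac{\cL F}{\theta F}-\tfrac12\zeta\tp(\theta I-P)\zeta
-\tfrac14(z+\zeta)\tp D_\eps(z+\zeta)\\
&\le\frac{\cL F}{\theta F}-\tfrac18z\tp D_\eps z
-\tfrac12\zeta\tp\big(\theta I-P-\tfrac12D_\eps\big)\zeta .
\end{align*}
By (H1), (H2) and (\ref{slack}), we can fix $\theta$, depending only on
$P,S,C_0$, so that $\mathcal D_{\tilde P}V_i\le0$.

\emph{Step 2: inserting the running maximum.} Choose $C_2\ge2+q/\nu$ with
$e^{p(C_2-1)}\ge4\theta/p$. Set
\[
s_0=(\kappa-1/p)L+p^{-1}\log(1/\eta)+C_2\ge b_0+C_2,\qquad
U_0=V_0+\phi(Y^*-V_0-s_0).
\]
Let $\zeta_0$ be the integrand of $V_0$. The differential of $U_0$ contains the
term $\phi'\,dY^*$. By Step 1 and Lemma \ref{phi}, its other terms satisfy
\begin{equation}\label{U0}
\mathcal D_{S_\eps}U_0\le\tfrac12\zeta_0\tp
\big[\phi''I-(1-\phi')\tilde P+(1-\phi')^2S_\eps\big]\zeta_0\le0 .
\end{equation}

\emph{Step 3: switching.} Put $\sigma_0=0$ and, with $\inf\emptyset=\infty$,
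\[
\rho_k=\inf\{t\ge\sigma_{k-1}:x=0,\ b\ge b_0+1\},\qquad
\sigma_k=\inf\{t\ge\rho_k:x\ge\bar x(b)\}.
\]
The two target sets are closed and disjoint, and $(b,x)$ is continuous. So only
finitely many of these times lie in $[0,T]$. Define $U=U_0$ on
$[\sigma_{k-1},\rho_k)$ and $U=V_1$ on $[\rho_k,\sigma_k)$. We claim that $U$
is an $S_\eps$-supersolution.

On $[\rho_k,\sigma_k)$, Step 1 applies. On $[\sigma_{k-1},\rho_k)$, the
equality $x=0$ implies $Y^*-V_0\le b<b_0+1<s_0$. Hence $\phi'\,dY^*=0$ there,
and (\ref{U0}) applies. It remains to show that $U$ never jumps upward.

At $\rho_k$ we have $G=0$, so $V_1=V_0\le U_0$. At $\sigma_k$ we have
$x=\bar x(b)$, and
\[
U_0-V_0\le\phi(b+\bar x(b)-s_0),\qquad
V_1-V_0=\theta^{-1}\log(1+G/\Lambda)\ge\frac G{4\theta}.
\]
If $b\le b_0+1$, then $b+\bar x(b)\le b_0+2+q/\nu\le s_0$, so $U_0=V_0\le V_1$.
Suppose instead that $b_0+1\le b\le0$. The affine inequality
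\[
b+q(b-b_0)/\nu-\kappa L\le qb/p
\]
holds at $b=b_0$ because $\kappa\ge1/p-1/q$, and at $b=0$ because
$\kappa\ge1/\nu$. Therefore $b+\bar x(b)-\kappa L\le1+qb/p$. Lemma \ref{phi}
and (H3) now give
\[
\phi(b+\bar x(b)-s_0)\le\frac\eta p\,e^{p(b+\bar x(b)-\kappa L-C_2)}
\le\frac{\eta e^{qb}}{4\theta}\le\frac G{4\theta}.
\]
Again $U_0\le V_1$, which proves the claim.

\emph{Step 4: the endpoints.} Since $x(0)=0$, in either mode we have
$U(0)=V_0(0)\le\cE_P[\xi]+1$. If $U(T)=U_0(T)$, then Lemma \ref{phi} gives
$U(T)\ge Y^*(T)-s_0-L/p-C$. Otherwise $x(T)\le\bar x(0)\le1+L/\nu$, because
$b(T)=0$, and then $U(T)\ge\xi\ge Y^*(T)-1-L/\nu$. In both cases,
\[
Y^*(T)\le U(T)+\kappa L+p^{-1}\log(1/\eta)+C .
\]
Lemma \ref{super} completes the proof.
\end{proof}

\begin{proposition}\label{upper}
Let Assumption \ref{ass} hold, and let $\eps\in(0,\frac12]$.
\begin{enumerate}
\item[(a)] For $q>q_*$ and $0<\nu<p_0$, we have
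$\Delta(\eps)\le\max\{1/p-1/q,\,1/\nu\}L+C_{q,\nu}$.
\item[(b)] If $S=P>R$, or if $\alpha=0$ and $\lmax(R)<p$, then
$\Delta(\eps)\le\alpha L+C$.
\item[(c)] If $\alpha=0$, then $\Delta(\eps)\le p^{-1}\log(1+L)+C$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we verify (H1)--(H3). Write $a=e^{qb}\in(0,1]$. Direct computation
gives
\begin{equation}\label{La}
\begin{aligned}
\cL a&=\tfrac q2\,aB_q,\\
\cL(ax^2)&=x^2\cL a+a\big[|w|^2+x\big(w\tp Rw-2q|w|^2+2w\tp(qI-P)z\big)\big].
\end{aligned}
\end{equation}

(a) In this part, constants may also depend on $q$ and $\nu$. Put
\[
\mathcal N=|u|^2+w\tp(P-R)w+|z''|^2 .
\]
This form vanishes exactly when $w=z\in K_0$. Let $v=w-z'=u+z''$. Then
$B_q(w,z')$ is at least $(q-q_*)|v|^2$, and it is also at least
$w\tp(P-R)w-C|v|^2$. A convex combination of these bounds gives
$B_q(w,z')\ge c(|v|^2+w\tp(P-R)w)$. Moreover,
$|B_q(w,z)-B_q(w,z')|\le C(|v||z''|+|z''|^2)$. Young's inequality yields
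\begin{equation}\label{coer}
B_q(w,z)\ge c\,\mathcal N-C|z''|^2 .
\end{equation}
Hence $\Lambda=2-a$ satisfies (H1).

Let $h(x)=e^{\nu x}-1-\nu x$. Since $h''=\nu h'+\nu^2$,
\[
\cL h=h'\mathcal R+\tfrac12\nu^2|w|^2,\qquad
\mathcal R=\tfrac12\nu|w|^2+\tfrac12w\tp Rw-w\tp Pz .
\]
If $w=z\in K_0\setminus\{0\}$, then $\mathcal R=\frac12(\nu|z|^2-z\tp Pz)<0$.
Compactness of the unit sphere in $\mathbb R^{2d}$ therefore gives
$\mathcal R\le C\mathcal N$. On $\mathcal O$ we have $\eps e^{\nu x}\le a$, so
$\eps\le a$ and $0\le\eps h'\le\nu a$. Using $|w|^2\le2\mathcal N+2|z|^2$, we
obtain
\[
\cL(\eps h)\le Ca\,\mathcal N+\nu^2\eps|z|^2\qquad\text{on }\mathcal O .
\]
By (\ref{La}) and (\ref{coer}), $G=c_1\eps h$ satisfies (H2) for a small
constant $c_1>0$. If $b\ge b_0+1$, then $\nu\bar x(b)\ge q$, so
$G(b,\bar x(b))\ge c\,\eps e^{\nu\bar x(b)}=ca$. Thus (H3) holds with $\eta$
independent of $\eps$, and Lemma \ref{switch} gives (a).

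(b) Take $q=q_*$ and $\nu=\infty$. In both cases $K_0=\{0\}$, so
$\kappa=\alpha$. We claim that
\begin{equation}\label{coer2}
B_q(w,z)\ge c\big(|w|^2+|(qI-P)z|^2\big)-C|z''|^2 .
\end{equation}
If $S=P>R$, then $q=\lmax(P)$. The first line of (\ref{Bq}) is at least
$c(|w|^2+|(qI-P)u|^2)$, which implies (\ref{coer2}). In the other case $q=p$,
and Lemma \ref{zero} gives
\begin{equation}\label{eig}
|(pI-P)z|\le C|z''|,\qquad|z\tp(pI-P)z|\le C|z''|^2 .
\end{equation}
Then (\ref{coer2}) follows from the second line of (\ref{Bq}) and $R<pI$.

Take $\Lambda=2-a$ and $G=\eta ax^2$. For $0\le x\le1$, (\ref{La}) gives
\[
\cL(\Lambda+G)\le-\tfrac q2(1-\eta x^2)aB_q
+C\eta a\big(|w|^2+|(qI-P)z|^2\big).
\]
By (\ref{coer2}), conditions (H1)--(H3) hold for a small fixed $\eta$.

(c) By Lemma \ref{zero}, we have (\ref{eig}) and $R\le pI$. The form
$w\tp(pI-R)w+|u|^2+|z''|^2$ is positive definite on $\mathbb R^{2d}$. Indeed,
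at a zero of it we have $w=z\in K$ and $Rz=pz=Pz$, so $z\in K_0=\{0\}$. Since
$B_{p+\delta}=B_p+\delta|u|^2$, it follows that, uniformly in
$\delta\in(0,1]$,
\begin{equation}\label{coer3}
B_{p+\delta}\ge c\delta(|w|^2+|z|^2)-C|w||z''|-C|z''|^2 .
\end{equation}
Take $\delta=1/(1+L)$, $q=p+\delta$, $\nu=\infty$ and $\Lambda=3-a-a^2$. By
(\ref{coer3}), we also have $B_{2q}\ge B_{p+(p\wedge1)}\ge c|w|^2-C|z''|^2$.
Therefore
\begin{align*}
\cL\Lambda&\le-c\delta a(|w|^2+|z|^2)-ca^2|w|^2+Ca|w||z''|+C|z''|^2\\
&\le-c\delta a(|w|^2+|z|^2)+C|z''|^2 .
\end{align*}
For $0\le x\le1$, (\ref{La}) gives $\cL(ax^2)\le Ca(|w|^2+|z|^2)$. So
(H1)--(H3) hold for $G=\eta ax^2$ with $\eta=c_1\delta$, where $c_1$ and $C_0$
do not depend on $\eps$. Here $\kappa L\le\delta L/p^2\le C$, and Lemma
\ref{switch} gives (c).
\end{proof}

\subsection{The best constant}

We can now combine the two halves.

\begin{theorem}\label{main}
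Let $R,P,S$ be positive definite. As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $R\le P$ fails or $S\le P$ fails, then $\Delta_N$ has order $N$.
\item[(ii)] If $R\le P$ and $S<P$, then $\Delta_N$ is bounded.
\item[(iii)] Under Assumption \ref{ass}, $\Delta_N/\log N\to\alpha$, with
$\alpha$ given by (\ref{alpha}). If $S=P>R$, the sharper formula
(\ref{intro-rate}) holds.
\item[(iv)] Under Assumption \ref{ass} with $\alpha=0$, there are two
possibilities. Either $\lmax(R)<p$ and $\Delta_N$ is bounded, or $\lmax(R)=p$
and $\Delta_N=p^{-1}\log\log N+O(1)$.
\end{enumerate}
Consequently, the maximal inequality (\ref{max}) holds if and only if
(\ref{cond}) holds.
\end{theorem}

\begin{proof}
(i) Choose a unit vector $e$ with
$m:=\max\{e\tp Re,\,e\tp Se\}>\bar p:=e\tp Pe$. Let $\xi=N\mathbf 1_E$, where
$E$ depends only on $e\tp W$ and $\mathbb P(E)=\exp(-\bar pN)$. By
(\ref{onedir}), $\cE_P[\xi]\le\bar p^{-1}\log2$. Since
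$Y^*(T)\ge Y(0)\vee\xi$,
\[
\cE_S[Y^*(T)]\ge\cE_R[\xi]\vee\cE_S[\xi]\ge(1-\bar p/m)N .
\]
Together with $\Delta_N\le2N$, this proves (i).

(ii) We have $S\le(1-\eps)P$ for some $\eps\in(0,\frac12]$. Apply Proposition
\ref{upper}(a) to the triple $(R,P,P)$ with this $\eps$.

(iii) Combine Proposition \ref{lower}(a), inequality (\ref{link}) and
Proposition \ref{upper}(a), and then let $q\downarrow q_*$ and
$\nu\uparrow p_0$. If $S=P>R$, then $p=\lmin(P)$, $q_*=\lmax(P)$ and
$p_0=\infty$, and we use Proposition \ref{upper}(b) instead.

(iv) Lemma \ref{zero} gives $\lmax(R)\le p$. The two assertions follow from
(\ref{link}), Proposition \ref{upper}(b),(c) and Proposition \ref{lower}(b).

For the last statement, $\Delta_N$ is bounded exactly in case (ii) and in the
first alternative of (iv). Both imply (\ref{cond}), by Lemma \ref{zero}.
Conversely, suppose that (\ref{cond}) holds. If $K=\{0\}$, we are in case (ii).
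Otherwise the number $p$ in (\ref{cond}) is the one defined in Section 3.1, and
$K_0=\{0\}$ because $p>\lmax(R)$. Lemma \ref{zero} then gives $\alpha=0$.
\end{proof}

\begin{remark}
The upper bounds were proved for $\Delta(\eps)$. By (\ref{link}), parts (iii)
and (iv) therefore remain true with $\Delta(1/N)$ in place of $\Delta_N$. They
also describe the best constant over all bounded payoffs when $S$ is weakened
to $(1-\eps)S$ and $\eps\downarrow0$.
\end{remark}

\begin{example}
Let $R=\mathrm{diag}(1,r)$, $P=\mathrm{diag}(2,4)$ and $S=\mathrm{diag}(2,3)$.
For $0<r\le4$ we have $p=2$, $p_0=\infty$ and $q_*=\max\{2,r\}$. All four
regimes occur:
\[
\Delta_N=\begin{cases}
O(1),&0<r<2,\\
\frac12\log\log N+O(1),&r=2,\\
\big(\frac12-\frac1r+o(1)\big)\log N,&2<r\le4,\\
\Theta(N),&r>4 .
\end{cases}
\]
No scalar matrix lies between $S$ and $P$, so the first line does not follow
from (\ref{doob}) by comparison.
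\end{example}

\begin{example}
For $|t|<1$, let
\[
R=I,\qquad P=\begin{pmatrix}2&t\\t&2\end{pmatrix},\qquad
S=\begin{pmatrix}2&t\\t&1\end{pmatrix}.
\]
Then $K$ is the first axis, $p=2$ and $p_0=\infty$. The Schur complement of
$P-R$ is $(1-t^2)u_2^2$, which gives $q_*=2+t^2$ and $\alpha=t^2/(4+2t^2)$.
Thus (\ref{max}) holds for $t=0$ and fails for every $t\ne0$, although the
quadratic form of $P$ on $K$ does not depend on $t$.
\end{example}

\section{An application to a priori estimates}

We return to (\ref{source}). For a possibly unbounded $\xi\ge0$, define
$\cE_M[\xi|\cF_t]=\sup_k\cE_M[\xi\wedge k|\cF_t]\in[0,\infty]$. By monotone
stability, this extension of $\cE_M$ is continuous along increasing sequences.
We keep the notation $Y(t)=\cE_R[\xi|\cF_t]$.

\begin{theorem}\label{app}
For positive definite $R,P,S$, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition (\ref{cond}) holds.
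\item[(b)] There is a constant $C$ such that
$\cE_S[\sup_{t\le T}|Y(t)|]\le\cE_P[|\xi|]+C$ for all bounded $\xi$.
\item[(c)] For every $\xi\ge0$ with $\cE_P[\xi]<\infty$, we have
$\cE_S[\sup_{t\le T}Y(t)]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Y(t)\ge\mathbb E[\xi|\cF_t]$, comparison gives
$|Y(t)|\le\cE_R[\,|\xi|\,|\cF_t]$. So (a) implies (b) by Theorem \ref{main}.
Applying (b) to $\xi\wedge k$ and letting $k\to\infty$ gives (c).

Suppose that (a) fails. By Theorem \ref{main} and (\ref{scale}), there are
bounded payoffs $\xi_k$, depending only on the increments of $W$ on $[T/2,T]$,
such that
\[
\cE_P[\xi_k]=0,\qquad\cE_S\Big[\sup_tY_k(t)\Big]\ge4^k,\qquad
\text{where }Y_k(t)=\cE_R[\xi_k|\cF_t].
\]
Take an $\cF_{T/2}$-measurable partition $(E_k)_{k\ge1}$ with
$\mathbb P(E_k)=2^{-k}$, and put $\xi=\sum_k\mathbf 1_{E_k}\xi_k^+$.

For $m\ge1$, let $V(t)=\sum_{k\le m}\mathbf 1_{E_k}\cE_P[\xi_k|\cF_t]$. This
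bounded process vanishes on $[0,T/2]$ and follows the dynamics in (\ref{bsde})
with $M=P$. Call its integrand $z$. Put $\lambda=\lmin(P)$,
$U=\lambda^{-1}\log(1+e^{\lambda V})$ and
$\omega=e^{\lambda V}/(1+e^{\lambda V})$. Then
\[
\mathcal D_PU=-\tfrac12\omega(1-\omega)\,z\tp(P-\lambda I)z\le0 .
\]
Lemma \ref{super} gives $\cE_P[V(T)^+]\le\lambda^{-1}\log2$. Letting
$m\to\infty$, we find $\cE_P[\xi]\le\lambda^{-1}\log2$.

On the other hand, $Y(t)\ge\mathbf 1_{E_k}Y_k(t)$ for $t\ge T/2$, and $Y_k$ is
constant on $[0,T/2]$. Conditioning at time $T/2$, we obtain, for every $k$,
\[
\cE_S\Big[\sup_tY(t)\Big]\ge\cE_S\Big[\mathbf 1_{E_k}\sup_tY_k(t)\Big]
\ge\cE_S[4^k\mathbf 1_{E_k}]\ge\mathbb E[4^k\mathbf 1_{E_k}]=2^k .
\]
So (c) fails.
\end{proof}

The most direct asymmetric form of (\ref{source}) uses a single criterion for
the equation, the data and the estimate. We state the outcome in terms of the
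matrix $\Gamma$ of \cite{HJXX}.

\begin{corollary}
Let $\Gamma$ be positive definite, with extreme eigenvalues $\gamma_{\min}$ and
$\gamma_{\max}$. Let $\cE=\cE_{2\Gamma}$ and $Y(t)=\cE[\xi|\cF_t]$, and fix
$\lambda>1$. Then, as $N\to\infty$,
\[
\sup_{|\xi|\le N}\Big\{\cE\Big[\lambda\sup_{t\le T}Y(t)\Big]
-\cE[\lambda\xi]\Big\}
=\Big(\frac1{2\gamma_{\min}}-\frac1{2\gamma_{\max}}\Big)\log N+O(1).
\]
If $\xi\ge0$ and $\cE[\lambda\xi]<\infty$, then $\cE[\mu\sup_tY(t)]<\infty$ for
every $\mu\in(0,\lambda)$. This implication holds at $\mu=\lambda$ for all such
$\xi$ if and only if $\gamma_{\min}=\gamma_{\max}$.
\end{corollary}

\begin{proof}
Take $R=2\Gamma$, $P=2\lambda\Gamma$ and $S=2\mu\Gamma$. By (\ref{scale}), the
first assertion is (\ref{intro-rate}) with $\mu=\lambda$, multiplied by
$\lambda$. The others follow from Theorem \ref{app}, because (\ref{cond}) holds
for $\mu<\lambda$, and holds for $\mu=\lambda$ exactly when $\Gamma$ is a
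multiple of the identity.
\end{proof}

\end{document}
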